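# Two Extra Probes Give the Patience-Free LP Gap in Stochastic Matching

Claude

*Autonomous unpublished manuscript*

**Abstract** In stochastic matching, edges exist independently with known probabilities, an edge that is probed and found must be matched, and each vertex has a *patience* that limits its probes. Baveja et al. (Algorithmica 80:3225–3252, 2018) improved their approximation ratio from 3.224 to 2.675 by allowing one extra probe per vertex. We ask how many extra probes are needed before patience costs nothing. Measured against the standard linear program, two suffice: the worst-case ratio is then exactly that of the problem without patience. The proof is a polynomial-time black-box reduction that preserves the probing order. On general weighted graphs it gives ratio 2.110 with two extra probes per vertex, and a variant gives 2.289 with one. A second reduction, based on a stronger relaxation, obtains a $0.535-1/(2c)$ fraction of the optimum with $c\ge1$ extra probes per vertex.

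**Keywords** Stochastic matching · Linear programming · Approximation algorithms · Dependent rounding

## 1 Introduction

Many algorithms in stochastic optimization solve a linear program (LP) whose constraints hold in expectation, and then round its solution to a strategy that obeys them with certainty. Each family of constraints usually takes its own toll in the rounding. Stochastic matching, which models kidney exchange and online dating [6], has two such families: a participant can be matched only once, and will undergo only so many tests. The first is inherent in the application. The second may be negotiable, so it is useful to know what a small concession buys.

We say that a strategy has *slack* $c$ if it exceeds the probe limit of each participant by at most $c$. The benchmark remains $OPT$, the expected value of the best adaptive strategy under the original limits. A *$\rho$-approximation with slack $c$* is a polynomial-time strategy with slack $c$ and expected value at least $OPT/\rho$.

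Independent rounding suggests that the toll of the probe limits should fade gradually as $c$ grows, since the number of sampled tests can overshoot its mean by any amount. We show that, for the standard LP, it has vanished by $c=2$.

## 2 Related Work and Main Contributions

An instance is a simple graph $G=(V,E)$ with a weight $w_e\ge0$ and a probability $p_e\in(0,1]$ on each edge, and a positive integer patience $t_v$ at each vertex. Edge $e$ is present independently with probability $p_e$. A strategy probes edges adaptively, each at most once and only while both endpoints are unmatched. A probed edge that is present joins the matching. At most $t_v$ edges may be probed from $\partial(v)$, the set of edges at $v$.

Call $v$ *impatient* if $t_v<|\partial(v)|$, and call an instance *patience-free* if it has no impatient vertex. Bansal et al. [2] showed that $OPT$ is at most the value of

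$$
\max\sum_{e}w_ep_ey_e\quad\text{s.t.}\quad\sum_{e\in\partial(v)}p_ey_e\le1,\quad\sum_{e\in\partial(v)}y_e\le t_v\quad(v\in V),\qquad 0\le y\le1.\tag{1}
$$

For general graphs, rounding (1) has given the ratios 4 [2], 3.709 [1] and 3.224 [3], followed by $1/0.382$ [5] and $1/0.395\approx2.532$ [17]. The last two require every patience to be at least two (see [7]), which slack one guarantees. So 2.532 supersedes the slack-one bound 2.675 of Baveja et al. [3]. We know of no better earlier bound for general weighted graphs with constant slack. For bipartite graphs, Derakhshan et al. [7] obtain a $0.58$ fraction of $OPT$ without slack, using a configuration LP.

Patience-free instances can be rounded to a $0.474$ fraction of (1) [16]. Earlier patience-free schemes were adapted to patience one at a time and at a loss: from 0.432 to 0.382 in [5], and from 0.45 to 0.395 in [17]. With slack two, our main theorem adapts all such schemes at once and loses nothing.

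For a feasible solution $y$ of (1), let $G_y$ be the patience-free instance on the same weighted graph in which $e$ is present with probability $x_e=p_ey_e$.

**Theorem 1** *Let $y$ be an extreme point of (1). One can sample in polynomial time a set $F\subseteq E$ with $|F\cap\partial(v)|\le t_v+2$ for all $v$ and with the following property. Every strategy $\mathcal A$ for $G_y$ can be simulated on $G$, with polynomial overhead, so that:*

- *only edges of $F$ are probed, each at the moment $\mathcal A$ requests it; and*
- *the output matching, taken over all the randomness including $F$, has exactly the distribution of the output of $\mathcal A$ on $G_y$.*

*The degree bound improves to $t_v+1$ at any vertex $v$ that has $t_v=1$ or whose edges all have the same probability. If no two impatient vertices are adjacent, it can be taken to be $t_v$ at every vertex.*

Let $\gamma_c$ be the infimum, over all instances with positive LP value, of the best expected weight achievable with slack $c$ divided by the value of (1). Let $\gamma$ be the same infimum over patience-free instances, where slack is irrelevant. The value of $\gamma$ lies between 0.474 [16] and about 0.511 [14].

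**Corollary 1** *We have $\gamma_c=\gamma$ for every $c\ge2$. Weighted stochastic matching on general graphs has a 2.110-approximation with slack two.*

With slack one, which is the setting of [3], the reduction loses little.

**Theorem 2** *Let $y$ be an extreme point of (1), and let $\mathcal A$ be a strategy for $G_y$ that matches each edge $e$ with probability $m_e$. There is a strategy for $G$ with slack one and polynomial overhead that matches each $e$ with probability at least $m_e-x_e/27$. Hence $\gamma-1/27\le\gamma_1\le\gamma$, and general weighted graphs admit a 2.289-approximation with slack one.*

Both approximation ratios hold even if the edges must be considered in a uniformly random order. By Corollary 1, slack beyond two cannot improve the worst-case ratio against (1). A stronger relaxation does better when the slack is larger and the strategy chooses the order.

**Theorem 3** *For every integer $c\ge1$, there is a polynomial-time strategy with slack $c$ for general weighted graphs whose expected weight is at least $\left(0.535-\frac1{2c}\right)OPT$. Its approximation ratio is below 2 for $c\ge15$.*

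Bansal et al. [2] also enforce patience by selecting a subgraph in advance through dependent rounding, and then analyze a probing rule on that subgraph. We instead hide the subgraph from the probing rule. Each edge is sampled by one of its endpoints, with negative correlation among the edges sampled there. A failure at that endpoint makes its other edges more likely to have been sampled, and the surplus can be thrown away. A success makes them less likely, but it also removes them from play. The rule can therefore be shown outcomes that are exactly independent. The other endpoint has no control over the sampling and must reserve a whole probe for the edge. At an extreme point, two such reservations per vertex are enough.

Several ingredients are known. The extreme-point count follows Lenstra et al. [13], and Epstein and Ma [10] use extreme points for probing under a single budget. The sampler is due to Deville and Tillé [8] and Srinivasan [18]. Attenuating a probability to an exact target appears in [1,3]. Theorem 3 combines the configuration LPs and simulated probes of [4,7] with the vertex-arrival approach of [11,15].

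## 3 Preliminaries

As in [3], a number is *floating* if it lies in $(0,1)$, and an edge is floating if $y_e$ is. We need the following properties of pivotal sampling [8,18]. Part (b) is a case of negative association [9]. A direct proof of the lemma is in Appendix A.

**Lemma 1** *Let $y\in[0,1]^D$ have sum $m+\kappa$, where $m$ is an integer and $0\le\kappa<1$. One can sample in polynomial time vectors $\tilde y\in[0,1]^D$ and $R\in\{0,1\}^D$ with the following properties.*

*(a) $\mathbb E[\tilde y]=y$. The nonzero entries of $\tilde y$ are $m$ ones and, if $\kappa>0$, one entry $\kappa$. The vector $R$ is obtained by replacing that entry with a Bernoulli$(\kappa)$ bit $Z$ independent of $\tilde y$.*

*(b) For every $e\in D$ and all nonincreasing functions $g_f:\{0,1\}\to[0,\infty)$,*

$$
\mathbb E\Big[R_e\prod_{f\ne e}g_f(R_f)\Big]\ \ge\ y_e\,\mathbb E\Big[\prod_{f\ne e}g_f(R_f)\Big].
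$$

*(c) For arbitrary rational-valued $g_f$, the expectation $\mathbb E[\prod_f g_f(R_f)]$ can be computed in polynomial time.*

We use two contention resolution schemes as black boxes. In both, $x\ge0$ satisfies $\sum_{e\in\partial(v)}x_e\le1$ for all $v$.

**Lemma 2** [16] *Suppose each edge $e$ is active independently with probability $x_e$, and the edges are revealed in uniformly random order. A polynomial-time online rule accepts a matching of active edges that contains each $e$ with probability at least $0.474x_e$. On bipartite graphs the constant is $0.478$.*

This rule is a probing strategy for the patience-free instance with probabilities $x$. When $e$ arrives, first determine whether the rule would accept $e$ if it were active. If so, probe $e$. Otherwise give the rule the outcome of a private coin of bias $x_e$.

**Lemma 3** [15, Theorem 1.3] *Suppose each vertex independently draws a uniform arrival time in $[0,1]$ and independently chooses at most one incident edge, choosing $e$ with probability $x_e$. An edge is active if its later endpoint chooses it, and this is revealed when that endpoint arrives. A polynomial-time online rule accepts a matching of active edges that contains each $e$ with probability at least $0.535x_e$.*

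Finally, we need a classical comparison with the Poisson distribution.

**Lemma 4** (see [3, Lemma 11]) *If $N$ is a sum of independent Bernoulli variables with $\mathbb E[N]=\mu$, and $A>\mu$ is an integer, then $\Pr[N>A]\le\Pr[\mathrm{Pois}(\mu)>A]$.*

## 4 Stochastic Matching with Two Extra Probes

### 4.1 Simulating Independent Edges

In this subsection $y$ is any feasible solution of (1). Requests for edges with $y_e=0$ can always be answered "absent", so we ignore those edges. Give every other edge an *owner*, which is one of its endpoints, and let $D_v$ be the set of edges owned by $v$. The simulation is correct for any choice of owners.

> **Algorithm 1:** Simulation of a strategy $\mathcal A$ for $G_y$
>
> 1. Independently for each $v$, apply Lemma 1 to $(y_e)_{e\in D_v}$ to obtain bits $R_e$, and set $S_v=\emptyset$. Let $F=\{e:R_e=1\}$.
> 2. Run $\mathcal A$. When it requests an edge $e$ with owner $v$, perform steps 3–5.
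> 3. Compute
> $$q=\frac{\mathbb E\big[R'_e\prod_{f\in S_v}(1-p_fR'_f)\big]}{\mathbb E\big[\prod_{f\in S_v}(1-p_fR'_f)\big]},$$
> where $R'$ is an independent copy of $R$.
> 4. With probability $1-y_e/q$, *skip* $e$: report it absent.
> 5. Otherwise *try* $e$: add it to $S_v$. If $R_e=1$, probe $e$ and report the result. If $R_e=0$, report it absent.

The realized bits $R$ are not used to compute $q$. In particular, a tried edge enters $S_v$ whether or not it is really probed.

**Lemma 5** *Algorithm 1 is well defined and has polynomial overhead. Conditional on everything $\mathcal A$ has seen, a requested edge $e$ is reported present with probability exactly $x_e$.*

*Proof* Fix the random choices of $\mathcal A$, including the arrival order if there is one. These are independent of $R$ and of the edge states. Let the history $H$ list the requests so far, whether each was skipped or tried, and the reports. We use induction on its length and consider only histories of positive probability.

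Each request, and each probability of trying, is determined by the preceding history. Each edge is requested at most once. Hence

$$
\Pr[H\mid R]=C(H)\prod_{\substack{f\text{ tried,}\\ \text{reported absent}}}(1-p_fR_f)\prod_{f\text{ reported present}}p_fR_f,\tag{2}
$$

where $C(H)$ does not depend on $R$. The blocks $(R_f)_{f\in D_v}$ are independent, and (2) factors over them. So they remain independent given $H$.

Suppose that $\mathcal A$ now requests $e\in D_v$. Then $v$ is unmatched, so no edge of $D_v$ has been reported present. The factor of (2) belonging to $v$ is therefore $\prod_{f\in S_v}(1-p_fR_f)$. Its expectation is positive because $\Pr[H]>0$, and Bayes' rule gives

$$\Pr[R_e=1\mid H]=q.$$

Apply Lemma 1(b) with $g_f(z)=1-p_fz$ for $f\in S_v$ and $g_f=1$ otherwise. This gives $q\ge y_e>0$, so step 4 is valid. Lemma 1(c) computes $q$ in polynomial time.

The state of $e$ is independent of $H$ and $R$. Given $H$, the edge is thus reported present with probability $(y_e/q)\cdot q\cdot p_e=x_e$. This value does not depend on $H$, so it is unchanged if we condition only on the part of $H$ that $\mathcal A$ sees. □

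### 4.2 Choosing the Owners

**Lemma 6** *Let $y$ be an extreme point of (1). In polynomial time, one can assign each floating edge to one of its endpoints, called its sponsor, so that every vertex sponsors at most two edges. Moreover, if $v$ sponsors two edges, then $\sum_{e\in\partial(v)}y_e=t_v\ge2$ and the edges at $v$ do not all have the same probability.*

*Proof* Take the matrix of the vertex constraints that are tight at $y$, restricted to the columns of floating edges. It has full column rank, since otherwise $y$ could move in both directions along a kernel vector.

Choose a nonsingular square submatrix containing all these columns. A nonzero term of its determinant pairs each floating edge with a distinct row in which it has a nonzero coefficient. Such a pairing can be found by bipartite matching. The row paired with an edge belongs to one of its endpoints, which we make the sponsor. Each vertex has only two rows, so it sponsors at most two edges.

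If $v$ sponsors two edges, both its constraints are tight and their restrictions are linearly independent. Equal probabilities at $v$ would make them proportional. If $t_v=1$, subtracting the two equalities gives $\sum_{e\in\partial(v)}(1-p_e)y_e=0$. Then $p_e=1$ on every floating edge at $v$, and the restrictions coincide. Both cases are therefore excluded. □

*Proof of Theorem 1* Let each floating edge be owned by the endpoint that is not its sponsor. Edges with $y_e=1$ get arbitrary owners and always lie in $F$. Run Algorithm 1.

By Lemma 5, the sequence of requests and reports has the same distribution as on $G_y$. An edge is reported present exactly when it is really probed and found present. So the output matchings have the same distribution.

It remains to bound the degrees. The edges at $v$ that $v$ does not sponsor either have $y_e=1$ or are owned by $v$. Let $Y_v\le t_v$ be their total $y$-value. By Lemma 1(a), at most $\lceil Y_v\rceil\le t_v$ of them lie in $F$. Adding the sponsored edges and using Lemma 6 gives the bounds $t_v+2$ and $t_v+1$.

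If no two impatient vertices are adjacent, choose the owners differently: each impatient vertex owns all its edges, and the remaining owners are arbitrary. Lemma 1(a) bounds the degree of an impatient vertex in $F$ by $t_v$. Every other vertex has $|\partial(v)|\le t_v$. □

*Proof of Corollary 1* The infimum defining $\gamma_c$ includes the patience-free instances, so $\gamma_c\le\gamma$ for every $c$.

Conversely, take any instance and an optimal extreme point $y$, of value $L=\sum_e w_ex_e$. The all-ones vector is feasible and optimal for the LP of $G_y$, so that LP also has value $L$. Some strategy for $G_y$ therefore earns at least $\gamma L$. By Theorem 1, the same is achievable on $G$ with slack two.

For the algorithm, compute $y$ in polynomial time and simulate the strategy of Lemma 2. It earns at least $0.474L\ge OPT/2.110$. □

The last case of Theorem 1 needs no slack. For example, on bipartite graphs with impatient vertices on one side only, it obtains a $0.478$ fraction of (1) under random edge arrivals. The bound in [17] for this case is $0.426$.

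In general, Theorem 1 does need some slack. Take a triangle with $w_e=1$, $p_e=1/2$ and $t_v=1$. The unique optimum of (1) is $y_e=1/2$, and probing $G_y$ until the first success earns $1-(3/4)^3=37/64$. Without slack, only one edge of $G$ can be probed, which earns $1/2$. So the bound $t_v+1$ for equal probabilities is best possible.

## 5 Stochastic Matching with One Extra Probe

Keep the sponsors of Lemma 6 and the corresponding owners. Call $v$ *overloaded* if $|F\cap\partial(v)|=t_v+2$. This event is rare, and its cost can be spread over the edges at $v$ in proportion to $y$.

**Lemma 7** *Each overloaded vertex $v$ can discard one random edge of $F\cap\partial(v)$ so that, for every $v$ and every $e\in\partial(v)$,*

$$\Pr[v\text{ is overloaded and discards }e]\le y_e/54.$$

*Proof* Suppose that $v$ can be overloaded. Then it sponsors two edges $e_1,e_2$, with values $a=y_{e_1}$ and $b=y_{e_2}$. By Lemma 6, $t_v\ge2$ and the other edges at $v$ have total value $t_v-a-b$. These can contribute $t_v$ edges to $F$ only if $a+b<1$. The fractional part of $\sum_{e\in D_v}y_e$ is then $\kappa=1-a-b$.

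Let $\tilde y$ and $Z$ come from the application of Lemma 1 at $v$. Define a vector $z$ on $\partial(v)$ by $z_e=\tilde y_e$ for $e\in D_v$ and $z_e=y_e$ otherwise. Then $\mathbb E[z_e]=y_e$. The nonzero entries of $z$ are $t_v-1$ ones together with $a$, $b$ and $\kappa$, so they sum to $t_v$.

Vertex $v$ is overloaded exactly when $R_{e_1}=R_{e_2}=Z=1$. Since $G$ is simple, $e_1$ and $e_2$ are owned by different neighbors of $v$. These three bits are therefore independent of each other and of $z$.

When $v$ is overloaded, $F\cap\partial(v)$ is the support of $z$. Let $v$ discard $e$ with probability $z_e/t_v$. Since $a+b+\kappa=1$, the AM–GM inequality gives

$$
\Pr[v\text{ is overloaded and discards }e]=ab\kappa\,\frac{y_e}{t_v}\le\frac{y_e}{27t_v}\le\frac{y_e}{54}.\qquad\square
$$

*Proof of Theorem 2* Sample $F$ and make the discards of Lemma 7, leaving the bits $R$ unchanged. Run Algorithm 1 with one modification. When step 5 would probe a discarded edge $e$, report the outcome of a private coin of bias $p_e$ instead.

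Every vertex has at most $t_v+1$ undiscarded edges in $F$, so the slack is one. The real matching is a subset of the reported matching, so all real probes are legal.

Replacing an edge state by an independent coin of the same bias does not change the joint distribution of $R$ and the history. Thus $e$ is in the reported matching with probability $m_e$. It is then in the real matching too, unless it was discarded and its private coin succeeded. That coin is independent of the discards. By Lemma 7 at both endpoints, this event has probability at most $2\cdot(y_e/54)\cdot p_e=x_e/27$.

The total loss is at most $\frac1{27}\sum_e w_ex_e$. The remaining claims follow as in Corollary 1, since $0.474-1/27>1/2.289$. □

## 6 Stochastic Matching with Larger Slack

A *list* for $v$ is a sequence $L$ of at most $t_v$ distinct edges of $\partial(v)$. If the list is probed until its first success, edge $e$ is reached with probability

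$$r^L_e=\prod_{f\text{ before }e\text{ in }L}(1-p_f)\quad\text{if }e\in L,\qquad r^L_e=0\quad\text{otherwise}.$$

Let $Q_v$ be the convex hull of these vectors, and consider

$$
\max\sum_e w_ep_ey_e\quad\text{s.t.}\quad(y_e)_{e\in\partial(v)}\in Q_v\quad(v\in V).\tag{3}
$$

Every $r^L$ satisfies the constraints of (1) at $v$, so every solution of (3) is feasible for (1). The next lemma uses standard arguments (compare [4,7]) and is proved in Appendix B.

**Lemma 8** *The value of (3) is at least $OPT$. In polynomial time one can find an optimal $y$ and, for each $v$, a distribution over lists $L_v$ with $\mathbb E[r_e^{L_v}]=y_e$ for all $e\in\partial(v)$.*

We run the rule of Lemma 3 with $x_e=p_ey_e$, as follows.

> **Algorithm 2:** Stochastic matching with slack $c$
>
> 1. Each vertex $v$ independently draws a list $L_v$ and a uniform time $s_v\in[0,1]$. Perform steps 2–4 for each vertex, in order of time.
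> 2. When $v$ arrives, determine for each earlier neighbor $u$ whether the rule would accept $(u,v)$ if $v$ chose it.
> 3. Go through $L_v$ until the first success. Really probe an entry $e=(u,v)$ if $u$ is earlier, the rule would accept $e$, and fewer than $t_u+c$ edges at $u$ have been probed. Otherwise toss a private coin of bias $p_e$.
> 4. The first successful entry, if any, is the choice of $v$. Pass it to the rule if it is active.

Only the later endpoint of an edge can really probe it. Hence no edge at $v$ is probed before $v$ arrives, and at most $t_v$ are probed on its arrival. Step 3 limits all later probes at $v$, so the slack is at most $c$. The real matching is a subset of the matching accepted by the rule, so all real probes are legal.

*Proof of Theorem 3* Give each endpoint of each edge $e$ its own independent Bernoulli$(p_e)$ bit, to be used in step 3. We may identify the state of $e$ with the bit of its later endpoint. The walk through $L_v$ then depends only on $L_v$ and the bits of $v$.

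So the choices are independent of each other and of the times, and $v$ chooses $e$ with probability $p_ey_e=x_e$. By Lemma 3, the rule accepts $e$ with probability at least $0.535x_e$.

An accepted edge is lost only if its earlier endpoint has no probes left. Let $e=(u,v)$ and $t=t_u$. Condition on $L_u$, on the times $s_u<s_v=s<1$, and on $v$ choosing $e$. Let $N$ count the neighbors $z\ne v$ of $u$ such that either

- $s_z<s_u$ and $(u,z)\in L_u$; or
- $s_u<s_z<s$ and the walk through $L_z$ reaches $(u,z)$.

At most $N$ edges at $u$ are probed before time $s$. Under our conditioning, these events are independent over $z$, and

$$\mathbb E[N]\le s_u|L_u|+(s-s_u)\sum_{f\in\partial(u)}y_f\le ts.$$

Apply Lemma 4 with $A=t+c-1$. Since Poisson tails increase with the mean, $\Pr[N\ge t+c]\le\Pr[\mathrm{Pois}(ts)\ge t+c]$.

The probability that $e$ is lost with $u$ as its earlier endpoint is therefore at most

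$$
x_e\int_0^1 s\Pr[\mathrm{Pois}(ts)\ge t+c]\,ds\ \le\ \frac{x_e}{t}\,\mathbb E\big[(\mathrm{Pois}(t)-t-c)^+\big]\ \le\ \frac{x_e}{4c}.
$$

The first inequality uses $s\le1$ and the identity $\frac{d}{d\lambda}\mathbb E[(\mathrm{Pois}(\lambda)-T)^+]=\Pr[\mathrm{Pois}(\lambda)\ge T]$ for integer $T$. The second uses $(\xi-c)^+\le\xi^2/(4c)$ and $\mathrm{Var}(\mathrm{Pois}(t))=t$.

The same bound holds with $v$ as the earlier endpoint. So $e$ is really matched with probability at least $(0.535-\frac1{2c})x_e$. Summing over the edges and applying Lemma 8 completes the proof. □

## 7 Conclusion

With two extra probes per vertex, the standard LP for stochastic matching can be rounded exactly as well, in the worst case, as it can without patience. Any future improvement in patience-free rounding of this LP carries over with no new analysis.

We have not determined whether two is the smallest such slack. Theorem 2 leaves a gap of $1/27$ between $\gamma_1$ and $\gamma$. The triangle rules out exact simulation without slack, but it does not show that $\gamma_0<\gamma$. Our argument also does not extend to the $k$-uniform hypergraphs of [3]: a hyperedge has $k-1$ endpoints besides its owner, and the extreme-point count pays for only one of them.

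## Appendix A: Proof of Lemma 1

The sampler is recursive. If $y$ has at most one floating entry, set $\tilde y=y$ and round that entry, if there is one, with an independent bit $Z$.

Otherwise take the first two floating entries, say $y_1=a$ and $y_2=b$. Replace them by a single entry $y_*$ and run the sampler on the shorter vector. Then recover coordinates 1 and 2 with an independent coin, as follows. Here $\xi$ denotes $\tilde y_*$ when we form $\tilde y$ and $R_*$ when we form $R$, and the same coin is used for both.

- If $a+b\le1$, put $y_*=a+b$. Use $(\xi,0)$ with probability $a/(a+b)$, and $(0,\xi)$ otherwise.
- If $a+b>1$, put $y_*=a+b-1$. Use $(1,\xi)$ with probability $(1-b)/(2-a-b)$, and $(\xi,1)$ otherwise.

Each case preserves the sum of $\tilde y$ and the coordinate expectations, and does not add floating entries. This proves (a) by induction.

For any $g_1,g_2$, let $g_*(\xi)$ be the average of $g_1(R_1)g_2(R_2)$ over the coin when $R_*=\xi$. Replacing $g_1,g_2$ by $g_*$ leaves the expectation of the product unchanged. Repeating this at most $|D|$ times proves (c).

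We prove (b) by induction on the number of floating entries. Equality holds if $y_e\in\{0,1\}$ or if $y_e$ is the only floating entry. So assume that $y_e$ is floating and that there are at least two floating entries.

Suppose first that $e\notin\{1,2\}$. For a fixed coin, both $R_1$ and $R_2$ are nondecreasing in $R_*$. Thus $g_*$ is nonnegative and nonincreasing, and the induction hypothesis applies.

By symmetry, it remains to treat $e=1$. Put $W=\prod_{f\ne1,2}g_f(R_f)$ and $\omega_\xi=\mathbb E[W\mid R_*=\xi]$, with $\omega_0=\omega_1$ if $y_*=1$. The induction hypothesis for the entry $*$ gives $\omega_1\ge\omega_0$. The pair $(R_1,R_2)$ determines $R_*$, and given $R_*$ it is independent of $W$. Therefore

$$\mathbb E[g_2(R_2)W\mid R_1,R_2]=g_2(R_2)\,\omega_{R_*}\in\big[\,g_2(1)\omega_0,\ g_2(0)\omega_1\,\big].$$

If $a+b\le1$, then $R_1=1$ forces $R_2=0$ and $R_*=1$, which gives the upper end of this interval. If $a+b>1$, then $R_1=0$ forces $R_2=1$ and $R_*=0$, which gives the lower end. In both cases

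$$\mathbb E[g_2(R_2)W\mid R_1=1]\ge\mathbb E[g_2(R_2)W\mid R_1=0].$$

Since $\Pr[R_1=1]=y_1$, this is (b). □

## Appendix B: Proof of Lemma 8

Let $y_e$ be the probability that an optimal strategy probes $e$. Fix a vertex $v$, the random choices of the strategy, and the states of all edges outside $\partial(v)$. Let $L$ be the sequence of edges at $v$ that the strategy probes when all edges at $v$ are absent. Then $|L|\le t_v$.

For arbitrary states on $\partial(v)$, the strategy follows $L$ until its first success and probes nothing more at $v$. Its conditional probing probabilities are therefore $r^L$. Averaging gives $(y_e)_{e\in\partial(v)}\in Q_v$. So $y$ is feasible for (3), and its objective value is $OPT$.

Next we maximize an arbitrary linear function $\sum_e a_er^L_e$ over $Q_v$. For consecutive entries $e,f$, placing $e$ first is at least as good when

$$a_e+(1-p_e)a_f\ge a_f+(1-p_f)a_e,$$

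that is, when $a_e/p_e\ge a_f/p_f$. Number the edges at $v$ in nonincreasing order of this ratio. The best value $B(i,j)$ of a list with at most $j$ entries, all numbered at least $i$, satisfies

$$B(i,j)=\max\{B(i+1,j),\ a_i+(1-p_i)B(i+1,j-1)\},$$

with value zero when $j=0$ or no edges remain.

Thus linear optimization over $Q_v$ takes polynomial time, and the vertices of $Q_v$ have polynomial bit length. The equivalence of optimization and separation [12] gives a separation oracle for each $Q_v$, and hence solves (3). The algorithmic form of Carathéodory's theorem [12] gives the distributions over lists. □
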